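\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\elog}{\varepsilon_{\mathrm{logit}}}
\newcommand{\erew}{\varepsilon_{\mathrm{rew}}}
\newcommand{\Gap}{\mathrm{Gap}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Spectral Souping Revisited: Counterexamples and\\ a Short Proof of Corrected Sub-optimality Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral souping adapts a language model to a new user by mixing the logits of specialized policies. The main theorem of \citet{chow2026} bounds both the KL divergence and the value gap between the best mixture and the user's optimal policy. We show that both bounds are false as stated, so the theorem has no proof at full strength. The value bound can equal zero while the gap is positive, and it also fails for nonnegative rewards and unit-norm features. We then give a one-page proof of a corrected theorem, with the same logit and reward errors. The KL bound needs one expectation to be changed, and it holds as originally stated when the features have constant norm. The value bound needs a term for the disagreement between the specialized policies, but no penalty for negative weights.
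\end{abstract}

\section{Introduction}
Fine-tuning a large language model (LLM) for every user is expensive. A cheaper option is to train one policy for each of several rewards and to combine their logits during decoding. The combination is generally not optimal for the combined reward, and one would like to know how much is lost. Theorem~1 of \citet{chow2026} addresses this question for their \emph{spectral soup} policy. It bounds a KL divergence by a logit approximation error. It also bounds the value gap by that error, a reward approximation error, and a penalty for negative mixture weights.

Our aim was a simpler proof of that theorem. \textbf{We do not prove it as stated, because each of its two upper bounds is false.} Theorem~\ref{thm:counter} gives explicit counterexamples. They satisfy the original assumptions in their strongest form, and their coefficient vectors and optimal weights are unique.

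What we prove in its place is a corrected statement, Theorem~\ref{thm:main}. Its proof uses two standard identities for the KL divergence, together with the inequalities of Jensen and Cauchy--Schwarz. The random Fourier features, moment matching policies and reverse Jensen estimate of the original argument are not needed, and neither is its decodability assumption. We use no result of \citet{chow2026}, and we know of no other proof or correction of their theorem.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:bounds} states the original and the corrected bounds, and Section~\ref{sec:counter} presents the counterexamples. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We work in the model of \citet{chow2026}, with some abbreviations added.

\subsection{The Language MDP with a Single Reward}
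The vocabulary is finite and the horizon is $T$. A state $s$ is a string of tokens, the action $a$ leads to the string $(s,a)$, and strings of length $T$ are terminal. We write $\E^s_\pi$ for the expectation when policy $\pi$ is run from $s$, and $\sum_t$ for the sum over the remaining steps, often omitting the argument $(s_t,a_t)$. Fix a reference policy $\pref$ of full support and a temperature $\beta>0$. The cumulative divergence and the regularized return are
\[
\cK_s(\pi\|\pi')=\E^s_\pi\sum_t\KL\big(\pi(\cdot|s_t)\,\|\,\pi'(\cdot|s_t)\big),
\qquad
U^\pi_r(s)=\E^s_\pi\sum_t r-\beta\,\cK_s(\pi\|\pref).
\]
The optimal policy and values for a reward $r$ are given by the soft Bellman equations \citep{nachum2017}, with $V^*_r=0$ at terminal states:
\begin{equation}\label{eq:bellman}
\begin{gathered}
Q^*_r(s,a)=r(s,a)+V^*_r((s,a)),\qquad
V^*_r(s)=\beta\log\E_{a\sim\pref(\cdot|s)}\,e^{Q^*_r(s,a)/\beta},\\
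\pi^*_r(a|s)=\pref(a|s)\,e^{(Q^*_r(s,a)-V^*_r(s))/\beta}.
\end{gathered}
\end{equation}

\subsection{Several Rewards and the Soup Policy}
There are $K$ base rewards $r_1,\dots,r_K$, and the user has reward $r_\w=\sum_kw_kr_k$ for a probability vector $\w$. We shorten the subscripts $r_k$ and $r_\w$ to $k$ and $\w$ in $U$, $Q^*$, $V^*$ and $\pi^*$. Given $\beta'>0$, call $\lambda\in\R^K$ \emph{feasible} if $\beta\|\lambda\|_1\le\beta'$. The soup policy and its objective are
\begin{equation}\label{eq:soup}
\tilde\pi_\lambda(a|s)\propto\pref(a|s)\,e^{\sum_k\lambda_kQ^*_k(s,a)/\beta'},
\qquad
J_s(\lambda)=\E^s_{\tilde\pi_\lambda}\sum_tr_\w-\frac{\beta'}{\|\lambda\|_1}\,\cK_s(\tilde\pi_\lambda\|\pref).
\end{equation}
The divergence is $O(\|\lambda\|_1^2)$ near zero, so we define $J_s(0)=\E^s_{\pref}\sum_tr_\w$ by continuity. For a nonterminal state $s$, let $\lambda^*$ be a feasible maximizer of $J_s$, and put
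\[
\Gap(s)=V^*_\w(s)-J_s(\lambda^*).
\]

\section{Sub-optimality Bounds under a Spectral Representation}\label{sec:bounds}
The reference policy has the form $\pref(a|s)\propto\exp(\psi(s)^\top\nu_{\mathrm{ref}}(a))$ for features $\psi(s)\in\R^d$. We write $\psi(s,a)$ for the feature of the string $(s,a)$ and $\|\cdot\|$ for the Euclidean norm. \citet{chow2026} make two assumptions.

\begin{assumption}[Linear rewards]\label{as:linear}
Every reward function $r$ can be written as $r(s,a)=\psi(s,a)^\top\nu_r$ with $\nu_r\in\R^d$.
\end{assumption}

\begin{assumption}[Decodability]\label{as:decode}
For some $L\ge1$, the law of a continuation under $\pref$ depends on the past only through the last $L$ steps.
\end{assumption}

The first assumption alone gives their representation lemma.

\begin{lemma}\label{lem:linear}
Under Assumption~\ref{as:linear}, for every reward $r$ there is a vector $q_r\in\R^d$ such that $Q^*_r(s,a)=\psi(s,a)^\top q_r$ for all $s,a$.
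\end{lemma}

Their notation for $q_r$ is $\nu_{\beta,r,\mathrm{ref}}$. For feasible $\lambda\ne0$, let $p_k=|\lambda_k|/\|\lambda\|_1$ and $r_p=\sum_kp_kr_k$. The logit error, the reward error and the mean feature norm are
\begin{gather*}
\elog(\lambda)=\Big\|q_{r_\w}-\frac{\beta}{\beta'}\sum_k\lambda_kq_{r_k}\Big\|,
\qquad
\erew(\lambda)=\Big\|\sum_k(w_k-p_k)\nu_{r_k}\Big\|,\\
\Psi_\pi(s)=\E_{a\sim\pi(\cdot|s)}\|\psi(s,a)\|.
\end{gather*}
Let $\underline\pi$ minimize $\E^s_\pi\sum_t(r_\w-r_p)$ over policies $\pi$. In this notation, Theorem~1 of \citet{chow2026} asserts that Assumptions~\ref{as:linear} and~\ref{as:decode} imply
\begin{equation}\tag{C1}\label{eq:C1}
\KL\big(\pi^*_\w(\cdot|s)\,\|\,\tilde\pi_{\lambda^*}(\cdot|s)\big)
\le\frac1\beta\big(\Psi_{\pi^*_\w}(s)+\Psi_{\pref}(s)\big)\,\elog(\lambda^*)
\end{equation}
and
\begin{equation}\tag{C2}\label{eq:C2}
\begin{split}
0\le\Gap(s)\le{}&\E^s_{\underline\pi}\Big[\sum_t\|\psi\|\Big]\,\erew(\lambda^*)
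+\frac{\beta^2}{\beta'}\sum_k\Delta_k(s)\max\{0,-\lambda^*_k\}\\
&+\Psi_{\pref}(s)\,\elog(\lambda^*).
\end{split}
\end{equation}
Here $\Delta_k(s)=\log\big((\overline M_k+\underline M_k-1)/(\overline M_k\underline M_k)\big)$, where $\overline M_k$ and $\underline M_k$ bound the ratio $\pi^*_k(\cdot|s)/\pref(\cdot|s)$ from above and below.

The corrected statement involves two more quantities. They are the \emph{disagreement} between the specialized policies and the \emph{excess regularization} in \eqref{eq:soup}:
\[
\Gamma_\lambda(s)=\beta\sum_{j,k}p_jp_k\,\cK_s(\pi^*_k\|\pi^*_j),
\qquad
\Theta_\lambda(s)=\Big(\frac{\beta'}{\|\lambda\|_1}-\beta\Big)\cK_s(\tilde\pi_\lambda\|\pref).
\]
Both are nonnegative, and $\Theta_\lambda=0$ when $\beta\|\lambda\|_1=\beta'$.

\begin{theorem}[Corrected Sub-optimality Bounds]\label{thm:main}
Suppose Assumption~\ref{as:linear} holds. Let $s$ be nonterminal and let $\lambda\neq0$ be any feasible vector, for example a nonzero maximizer $\lambda^*$.

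\smallskip\noindent\textbf{1. Divergence bound.} At the state $s$,
\begin{equation}\label{eq:T1}
\KL(\pi^*_\w\|\tilde\pi_\lambda)+\KL(\tilde\pi_\lambda\|\pi^*_\w)
\le\frac1\beta\big(\Psi_{\pi^*_\w}(s)+\Psi_{\tilde\pi_\lambda}(s)\big)\,\elog(\lambda).
\end{equation}

\noindent\textbf{2. Three-term value bound.} If the base rewards are nonnegative, then
\begin{equation}\label{eq:T2}
0\le\Gap(s)\le\E^s_{\underline\pi}\Big[\sum_t\|\psi\|\Big]\,\erew(\lambda)+\Gamma_\lambda(s)+\Psi_{\pi^*_\w}(s)\,\elog(\lambda).
\end{equation}
For rewards of any sign, \eqref{eq:T2} holds with its last term replaced by $\E^s_{\pi^*_\w}[\sum_t\|\psi\|]\,\erew(\lambda)$.

\smallskip\noindent\textbf{3. Value bound from the logit error.} For rewards of any sign,
\begin{equation}\label{eq:T3}
0\le\Gap(s)\le\E^s_{\tilde\pi_\lambda}\Big[\sum_t\big(\Psi_{\pi^*_\w}(s_t)+\Psi_{\tilde\pi_\lambda}(s_t)\big)\Big]\,\elog(\lambda)+\Theta_\lambda(s).
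\end{equation}
\end{theorem}

The comparison with the original is closest when all features have the same norm, because $\Psi_\pi$ then does not depend on $\pi$. In that case Part~1 implies \eqref{eq:C1} exactly as stated, and \eqref{eq:T2} is \eqref{eq:C2} with the disagreement in place of the penalty for negative weights. Nonnegative rewards are also assumed in the original proof, although not in the original statement.

Part~3 bears on a question left open by \citet{chow2026}, namely whether the value bound can be made to vanish with the logit error. It can when $\beta\|\lambda\|_1=\beta'$. For instance, if $\|\psi\|\le B$, the choice $\lambda=(\beta'/\beta)\w$ gives
\[
\Gap(s)\le2BT\,\Big\|q_{r_\w}-\sum_kw_kq_{r_k}\Big\|.
\]
Theorem~\ref{thm:counter}(c) shows that it cannot in general when $\beta\|\lambda^*\|_1<\beta'$.

\begin{remark}[Scope of Assumption~\ref{as:linear}]
As written, the assumption covers every reward, which forces the features $\psi(s,a)$ to be linearly independent. If it is imposed only on $r_1,\dots,r_K$, then Lemma~\ref{lem:linear} is false, even under Assumption~\ref{as:decode}. Take $T=2$, $d=1$ and a uniform $\pref$, and let $\psi(s,a)=r(s,a)$ be $0$ at the first step and $1$ at the second. At the first step $Q^*_r=1$ while $\psi=0$. Under this narrower reading the vectors $q_{r_k}$ and $q_{r_\w}$ must be assumed to exist. Both of our theorems then hold unchanged.
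\end{remark}

\section{Counterexamples to the Original Bounds}\label{sec:counter}
A counterexample must control the maximizer $\lambda^*$, since \eqref{eq:C1} and \eqref{eq:C2} are asserted only there. We determine it exactly, and we test the bounds at the same state for which it is optimal.

\begin{theorem}[Failure of the Original Bounds]\label{thm:counter}
Let $K=2$, $\w=(\frac12,\frac12)$ and $\beta=\beta'=1$, and let $s$ be the empty string. There are instances as follows. Each satisfies Assumptions~\ref{as:linear} and~\ref{as:decode}, and in each the vectors $\nu_r$, $q_r$ and $\lambda^*$ are unique.
\begin{enumerate}
\item[(a)] An instance with $T=3$ and nonnegative rewards, in which the left side of \eqref{eq:C1} exceeds $89$ and the right side is below $68$.
\item[(b)] For every integer $N\ge1$ and every $\gamma>1$, an instance with $T=2N+1$, nonnegative rewards and unit-norm features, in which $\lambda^*=\w$ and
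\[
\Gap(s)>N(\gamma-1),\qquad\elog(\lambda^*)\le2\gamma+N,\qquad\Gamma_{\lambda^*}(s)<N(\gamma+1).
\]
The right side of \eqref{eq:C2} equals $\elog(\lambda^*)$. For $N=3$ and $\gamma=10$ it is at most $23$, while the gap exceeds $27$.
\item[(c)] An instance with $T=2$ and signed rewards, in which $\lambda^*$ has positive entries and $\erew(\lambda^*)=\elog(\lambda^*)=0$, but $\Gap(s)>0$.
\end{enumerate}
\end{theorem}

Part~(a) shows that $\tilde\pi_\lambda$ cannot be replaced by $\pref$ on the right of \eqref{eq:T1}. Letting $\gamma\to\infty$ in (b) shows that the coefficient of the logit error in \eqref{eq:T3} must grow linearly with $T$. Letting also $N\to\infty$ shows that the coefficient $1$ of $\Gamma_\lambda$ in \eqref{eq:T2} cannot be lowered. Part~(c) shows that $\Theta_\lambda$ cannot be dropped from \eqref{eq:T3}. It also shows that no choice of finite coefficients for the three terms of \eqref{eq:C2} makes that bound true in its stated generality.

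Two steps in Appendix~A.2 of \citet{chow2026} account for the failure. First, the map $X\mapsto\log\E_{\pref}e^X$ is treated as $1$-Lipschitz for the norm $\E_{\pref}|X|$. It has this property for the supremum norm, but not for the averaged one. Second, the lower bound on the quantity called $A(s)$ replaces expectations under $K$ different policies by an expectation under a single policy. The term lost in that step is $\Gamma_{\lambda^*}(s)$; see \eqref{eq:vertex} below.

\section{Related Work}\label{sec:related}
The tools used here are standard. Our contribution consists of the counterexamples and the corrected formulation.

\paragraph{Composition of Soft Q-functions}
\citet{haarnoja2018} bound the loss from averaging two soft Q-functions in terms of accumulated R\'enyi divergences between the two policies. The term $\Gamma_\lambda$ plays the same role. \citet{hunt2019} identify the exact correction to the averaged Q-function. They also show that averaging can steer a policy toward states where the base policies conflict, and our counterexamples are built on this mechanism. \citet{adamczyk2023} obtain value and regret bounds for more general compositions.

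\paragraph{Logit Mixing for LLMs}
\citet{liu2024} and \citet{shi2024} combine aligned models at decoding time. \citet{hamidieh2026} give a guarantee for the product of experts over whole responses, and note that it does not cover the token-level decoder. The objective \eqref{eq:soup} and the two approximation errors are due to \citet{chow2026}. So is the idea of comparing $\lambda^*$ with the individual specialized policies, weighted by $p$, which we keep in the proof of Part~2.

\paragraph{Divergence Identities}
Identity \eqref{eq:soft} below is the finite-horizon form of the soft sub-optimality lemma \citep[Lemma~26]{mei2020}, and it follows from the path consistency of \citet{nachum2017}. Identity \eqref{eq:sym} is the classical formula for the symmetrized divergence in an exponential family \citep{kullback1959}. Summing token-level divergence bounds along a response, as in Part~3, is also a known argument; \citet{cohen2026} use it for logit biases.

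\section{Conclusion}\label{sec:conclusion}
The two guarantees stated for spectral souping do not hold, but nearby guarantees follow from two elementary identities. The divergence bound must weight the features by the soup policy. The value bound becomes true once it accounts either for disagreement between the specialized policies, or for the logit error at every step together with the excess regularization. These results concern exact Q-functions and exactly optimized weights. Weights estimated from finitely many comparisons would need a separate statistical analysis.

\begin{thebibliography}{99}
\bibitem[Adamczyk et~al.(2023)]{adamczyk2023}
J.~Adamczyk, V.~Makarenko, A.~Arriojas, S.~Tiomkin, and R.~V. Kulkarni.
Bounding the optimal value function in compositional reinforcement learning. In \emph{UAI}, 2023. arXiv:2303.02557.

\bibitem[Chow et~al.(2026)]{chow2026}
Y.~Chow, G.~Tennenholtz, T.~Yun, J.~Harrison, A.~Gretton, A.~Barreto, and B.~Dai.
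Spectral souping: A unified framework for online preference alignment. arXiv:2605.20408, May 2026.

\bibitem[Cohen et~al.(2026)]{cohen2026}
O.~I. Cohen, L.~Shani, A.~Rosenberg, A.~Samanta, T.~Wagner, and Y.~Efroni.
Frustratingly simple black-box adaptation of language models via logit bias. arXiv:2607.22837, 2026.

\bibitem[Haarnoja et~al.(2018)]{haarnoja2018}
T.~Haarnoja, V.~Pong, A.~Zhou, M.~Dalal, P.~Abbeel, and S.~Levine.
Composable deep reinforcement learning for robotic manipulation. In \emph{ICRA}, 2018. arXiv:1803.06773.

\bibitem[Hamidieh et~al.(2026)]{hamidieh2026}
K.~Hamidieh, G.~Daras, and A.~Torralba.
PoEM: Predicting RL outcomes from existing policies. arXiv:2609.30226, 2026.

\bibitem[Hunt et~al.(2019)]{hunt2019}
J.~J. Hunt, A.~Barreto, T.~P. Lillicrap, and N.~Heess.
Composing entropic policies using divergence correction. In \emph{ICML}, 2019. arXiv:1812.02216.

\bibitem[Kullback(1959)]{kullback1959}
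S.~Kullback. \emph{Information Theory and Statistics}. Wiley, 1959.

\bibitem[Liu et~al.(2024)]{liu2024}
T.~Liu, S.~Guo, L.~Bianco, D.~Calandriello, Q.~Berthet, F.~Llinares, J.~Hoffmann, L.~Dixon, M.~Valko, and M.~Blondel.
Decoding-time realignment of language models. In \emph{ICML}, 2024. arXiv:2402.02992.

\bibitem[Mei et~al.(2020)]{mei2020}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans.
On the global convergence rates of softmax policy gradient methods. In \emph{ICML}, 2020. arXiv:2005.06392.

\bibitem[Nachum et~al.(2017)]{nachum2017}
O.~Nachum, M.~Norouzi, K.~Xu, and D.~Schuurmans.
Bridging the gap between value and policy based reinforcement learning. In \emph{NeurIPS}, 2017.

\bibitem[Shi et~al.(2024)]{shi2024}
R.~Shi, Y.~Chen, Y.~Hu, A.~Liu, H.~Hajishirzi, N.~A. Smith, and S.~S. Du.
Decoding-time language model alignment with multiple objectives. In \emph{NeurIPS}, 2024. arXiv:2406.18853.
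\end{thebibliography}

\appendix
\section{Derivations for Section~\ref{sec:bounds}}

\subsection{Proof of Lemma~\ref{lem:linear}}
The function $Q^*_r$ assigns a real number to each state-action pair, so it is itself a reward function. Apply Assumption~\ref{as:linear} to it. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $D_\lambda=Q^*_\w-(\beta/\beta')\sum_k\lambda_kQ^*_k$. By Cauchy--Schwarz, at every state-action pair,
\begin{equation}\label{eq:cs}
|D_\lambda|\le\|\psi\|\,\elog(\lambda),\qquad|r_\w-r_p|\le\|\psi\|\,\erew(\lambda).
\end{equation}
By \eqref{eq:bellman}, $\beta\log\big(\pi^*_r(a_t|s_t)/\pref(a_t|s_t)\big)=r(s_t,a_t)+V^*_r(s_{t+1})-V^*_r(s_t)$. Sum over $t$ and take the expectation under any policy $\pi$. The left side becomes $\beta\cK_s(\pi\|\pref)-\beta\cK_s(\pi\|\pi^*_r)$ and the values telescope, so
\begin{equation}\label{eq:soft}
U^\pi_r(s)=V^*_r(s)-\beta\,\cK_s(\pi\|\pi^*_r).
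\end{equation}

\paragraph{Part 1.}
At the state $s$, the function $\log(\pi^*_\w/\tilde\pi_\lambda)$ equals $D_\lambda/\beta$ plus a constant. The constant cancels in the sum of the two divergences:
\begin{equation}\label{eq:sym}
\KL(\pi^*_\w\|\tilde\pi_\lambda)+\KL(\tilde\pi_\lambda\|\pi^*_\w)
=\frac1\beta\Big(\E_{a\sim\pi^*_\w}D_\lambda(s,a)-\E_{a\sim\tilde\pi_\lambda}D_\lambda(s,a)\Big).
\end{equation}
Now apply \eqref{eq:cs}.

\paragraph{Part 3.}
By \eqref{eq:soup} and \eqref{eq:soft},
\begin{equation}\label{eq:exact}
V^*_\w(s)-J_s(\lambda)=\beta\,\cK_s(\tilde\pi_\lambda\|\pi^*_\w)+\Theta_\lambda(s).
\end{equation}
Thus $J_s\le V^*_\w(s)$ on the feasible set (at zero by continuity), and $\Gap(s)\ge0$. Also $\Gap(s)\le V^*_\w(s)-J_s(\lambda)$. Bounding each summand of $\cK_s(\tilde\pi_\lambda\|\pi^*_\w)$ by Part~1 gives \eqref{eq:T3}.

\paragraph{Part 2.}
Let $e_k$ be the $k$th coordinate vector. The feasible vector $(\beta'/\beta)e_k$ has soup policy $\pi^*_k$ and objective $U_\w^{\pi^*_k}(s)$. Write $r_\w=\sum_jp_jr_j+(r_\w-r_p)$, apply \eqref{eq:soft} to each $r_j$, and average over $k$:
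\begin{equation}\label{eq:vertex}
J_s(\lambda^*)\ge\sum_kp_kU_\w^{\pi^*_k}(s)
=\sum_jp_jV^*_j(s)-\Gamma_\lambda(s)+\sum_kp_k\,\E^s_{\pi^*_k}\sum_t(r_\w-r_p).
\end{equation}
By the choice of $\underline\pi$ and \eqref{eq:cs}, the last term is at least $-\E^s_{\underline\pi}[\sum_t\|\psi\|]\,\erew(\lambda)$. It remains to bound $V^*_\w(s)-\sum_jp_jV^*_j(s)$.

By \eqref{eq:bellman} and Jensen's inequality, at the state $s$,
\[
V^*_j-V^*_\w=\beta\log\E_{a\sim\pi^*_\w}e^{(Q^*_j-Q^*_\w)/\beta}\ge\E_{a\sim\pi^*_\w}[Q^*_j-Q^*_\w].
\]
Nonnegative rewards give $Q^*_j\ge0$, and feasibility gives $p_j\ge\beta\lambda_j/\beta'$. Therefore
\[
V^*_\w-\sum_jp_jV^*_j\le\E_{a\sim\pi^*_\w}\Big[Q^*_\w-\sum_jp_jQ^*_j\Big]\le\E_{a\sim\pi^*_\w}D_\lambda\le\Psi_{\pi^*_\w}(s)\,\elog(\lambda),
\]
which proves \eqref{eq:T2}. For rewards of any sign, use $V^*_j\ge U_j^{\pi^*_\w}$ instead. It gives $V^*_\w-\sum_jp_jV^*_j\le\E^s_{\pi^*_\w}\sum_t(r_\w-r_p)$, and \eqref{eq:cs} applies again. \qed

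\section{Derivations for Section~\ref{sec:counter}}
In every example we take $\nu_{\mathrm{ref}}=0$. The reference tokens are then independent and uniform, so Assumption~\ref{as:decode} holds. We identify state-action pairs with nonempty strings $\xi$ of length at most $T$, and choose their features to form a basis of $\R^d$. Then Assumption~\ref{as:linear} holds and all coefficient vectors are unique. The feature of the empty string $s$ is any unit vector.

We write $u=\lambda_1+\lambda_2$ and $z=\lambda_1-\lambda_2$. Feasibility means $\|\lambda\|_1=\max\{|u|,|z|\}\le1$.

\subsection{A Family with Optimal Weights $\lambda^*=\w$}\label{app:family}
The vocabulary is $\{0,1\}$, and a full response is written $(b,y_1,x_1,\dots,y_N,x_N)$. Fix $h,\gamma>0$ and a function $c:\{0,1\}^2\to[0,\infty)$ with
\begin{equation}\label{eq:mean}
\tfrac12\big(c(b,0)+c(b,1)\big)=\gamma\qquad\text{for }b=0,1.
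\end{equation}
Define $m(b,y)\ge0$ by $\log\cosh m(b,y)=c(b,y)$. Both rewards equal $hb$ on the token $b$, and both vanish on each token $y_j$. On the token $x_j$ they are
\[
r_1=(2x_j-1)\,m(b,y_j)-c(b,y_j),\qquad r_2=-(2x_j-1)\,m(b,y_j)-c(b,y_j).
\]

\paragraph{The optimal weights.}
At every step after the first, $\E_{a\sim\pref}e^{r_k}=1$. Backward induction gives $V^*_k=0$ at all nonempty strings, and so $Q^*_k=r_k$. The soup therefore draws $b$ with probability proportional to $e^{uhb}$, each $y_j$ uniformly, and $x_j$ with probability proportional to $e^{z(2x_j-1)m(b,y_j)}$.

The user's reward on $x_j$ is $-c(b,y_j)$. By \eqref{eq:mean}, its mean is $-\gamma$ for every $\lambda$. Let $\rho_u$ be the law of $b$. Since $\|\lambda\|_1\le1$,
\[
J_s(\lambda)\le h\rho_u(1)-\KL(\rho_u\|\rho_0)-N\gamma
=\log\frac{1+e^h}{2}-\KL(\rho_u\|\rho_1)-N\gamma.
\]
The inequality is strict if $z\ne0$, because some $x_j$ is then conditionally nonuniform with positive probability. The right side is largest only at $u=1$, and equality holds at $(u,z)=(1,0)$. Hence the maximizer is unique, and
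\begin{equation}\label{eq:opt}
\lambda^*=\w,\qquad J_s(\lambda^*)=\log\frac{1+e^h}{2}-N\gamma.
\end{equation}
In particular, the first two terms on the right of \eqref{eq:C2} vanish.

\paragraph{The logit residual.}
Put $\ell(b)=-\log\big(\frac12e^{-c(b,0)}+\frac12e^{-c(b,1)}\big)$. Since $Q^*_k=r_k$, the residual $D=Q^*_\w-\frac12(Q^*_1+Q^*_2)$ satisfies $D(\xi)=V^*_\w(\xi)$. Backward induction gives
\begin{equation}\label{eq:D}
D(\xi)=
\begin{cases}
-(N-j)\,\ell(b)&\text{if $\xi$ has length $2j+1$},\\
-c(b,y_j)-(N-j)\,\ell(b)&\text{if $\xi$ has length $2j$}.
\end{cases}
\end{equation}
Thus $\elog(\lambda^*)=\|\delta\|$, where $\delta$ is the unique vector with $\psi(\xi)^\top\delta=D(\xi)$ for all $\xi$.

\paragraph{Nonnegative rewards.}
Add one large constant to both rewards at every step. This shifts $Q^*_1$, $Q^*_2$ and $Q^*_\w$ by the same function of the time step. It also shifts $V^*_\w(s)$ and every $J_s(\lambda)$ by the same constant. The policies, $\lambda^*$, $D$ and the gap are unchanged. We may therefore compute with the unshifted rewards in (a) and (b).

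\subsection{Proof of Theorem~\ref{thm:counter}(a)}
In Appendix~\ref{app:family}, take $N=1$, $h=90$, $\gamma=100$, and
\[
c(1,0)=c(1,1)=100,\qquad c(0,0)=0,\qquad c(0,1)=200.
\]
Then $\ell(1)=100$ and $0<\ell(0)<\log2<0.7$. Hence $Q^*_\w(s,1)=-10$ and $Q^*_\w(s,0)>-\log2$, so $\pi^*_\w(1|s)<2e^{-10}<10^{-4}$. On the other hand, $\tilde\pi_{\lambda^*}(0|s)<e^{-90}$. The entropy of a binary distribution is at most $\log2$, so
\[
\KL\big(\pi^*_\w(\cdot|s)\,\|\,\tilde\pi_{\lambda^*}(\cdot|s)\big)\ge0.9999\cdot90-\log2>89.
\]

Let $(e_\xi)$ be an orthonormal basis indexed by the $14$ nonempty strings. Set $\psi(1)=e_1$ and $\psi(0)=e_0/10$, and set $\psi(\xi)=10e_\xi$ for longer strings. By \eqref{eq:D},
\[
\elog(\lambda^*)^2=100^2+\big(10\,\ell(0)\big)^2+\frac{100^2+100^2+200^2}{10^2}<10649<104^2.
\]
Moreover $\Psi_{\pref}(s)=0.55$ and $\Psi_{\pi^*_\w}(s)<0.101$. The right side of \eqref{eq:C1} is thus below $0.651\cdot104<68$. \qed

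\subsection{Proof of Theorem~\ref{thm:counter}(b)}
In Appendix~\ref{app:family}, take $h=1$ and $c(b,y)=2\gamma y$. Then $\ell(0)=\ell(1)=:\ell\in(0,1)$ and $V^*_\w(s)=\log\frac{1+e}{2}-N\ell$. By \eqref{eq:opt},
\[
\Gap(s)=N(\gamma-\ell)>N(\gamma-1).
\]

By \eqref{eq:D}, $|D(\xi)|<H:=2\gamma+N$ for all $\xi$. Take orthonormal vectors $e_\xi$, one for each nonempty string, and a unit vector $f$ orthogonal to all of them. Set
\[
\psi(\xi)=\frac{D(\xi)}{H}\,f+\sqrt{1-\frac{D(\xi)^2}{H^2}}\;e_\xi.
\]
These are linearly independent unit vectors, and we identify their span isometrically with $\R^d$. Since $\psi(\xi)^\top(Hf)=D(\xi)$, the vector $\delta$ is the orthogonal projection of $Hf$ onto that span. Hence $\elog(\lambda^*)\le H$. As $\Psi_{\pref}(s)=1$, the right side of \eqref{eq:C2} equals $\elog(\lambda^*)$.

Finally, $\pi^*_1$ and $\pi^*_2$ differ only at tokens $x_j$ with $y_j=1$, and the expected number of these is $N/2$. At each, the divergence in either direction is $2m\tanh m$, where $\log\cosh m=2\gamma$ and so $m\le2\gamma+\log2$. Therefore $\Gamma_{\lambda^*}(s)=\frac N2\,m\tanh m<N(\gamma+1)$. \qed

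\subsection{Proof of Theorem~\ref{thm:counter}(c)}
We arrange that the optimal soup equals $\pi^*_\w$ but has $\|\lambda^*\|_1<1$. The vocabulary is $\{1,\dots,6\}$ and $T=2$.

\paragraph{Constants.}
Adding $t$ to the logit of token $1$ in the uniform distribution gives that token probability $P(t)=e^t/(5+e^t)$. Put $v=P'=P(1-P)$. The divergence of this distribution from the uniform one is
\[
\kappa(t)=tP(t)-\log\frac{5+e^t}{6}=\int_0^tx\,v(x)\,dx.
\]
For $0<t\le\frac12$, define
\[
\phi(t)=\frac{\kappa(t)}{t^2v(t)}=\int_0^1x\,\frac{v(xt)}{v(t)}\,dx.
\]
On $[0,\frac12]$ we have $P<\frac14$, so $(\log v)'=1-2P\in(0,1)$. It follows that $\frac12e^{-t}<\phi(t)<\frac12$. On the same interval $g(t)=t(1-2P(t))$ is strictly increasing, because $g'=1-2P-2tv>\frac14$. For $0<x<1$, the derivative of $\log(v(xt)/v(t))$ in $t$ is $(g(xt)-g(t))/t<0$. So $\phi$ is strictly decreasing.

Since $\frac38<\phi(\frac14)<\frac12$, we can set
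\[
\theta=1-\phi(\tfrac14)\in(\tfrac12,\tfrac58),\qquad
h=\frac1{4\theta}\in(\tfrac25,\tfrac12),\qquad
c=h-\tfrac14=h\,\phi(\tfrac14)\in(\tfrac3{20},\tfrac14).
\]
Let $m>0$ solve $\log\cosh m=c$.

\paragraph{The instance.}
Choosing token $1$ at the first step earns $\frac14$ under both rewards. After that choice, the second token $a$ earns $r_1=(-1)^am$ and $r_2=-r_1$. All other rewards are zero. Then $Q^*_1(s,1)=Q^*_2(s,1)=\frac14+c=h$ and $Q^*_\w(s,1)=\frac14$. At all other pairs, $Q^*_1+Q^*_2$ and $Q^*_\w$ both vanish. Hence
\begin{equation}\label{eq:match}
Q^*_\w=\tfrac\theta2\,(Q^*_1+Q^*_2)\quad\text{at every state-action pair.}
\end{equation}

\paragraph{The optimal weights.}
With $t=uh$, the objective for $\lambda\neq0$ is
\[
J_s(\lambda)=\frac{P(t)}4-\frac{\kappa(t)+P(t)\,\kappa_1(z)}{\max\{|u|,|z|\}},
\qquad
\kappa_1(z)=\int_0^{|z|m}\frac{x\,dx}{\cosh^2x},
\]
where $\kappa_1(z)$ is the divergence at the second step after token $1$. Using $|z|\le1$, $\cosh m=e^c$ and $m^2/2\ge c$, we get $\kappa_1(z)\ge z^2ce^{-2c}\ge\frac3{40}z^2$.

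If $u\le0$, then $J_s(\lambda)\le P(0)/4$. Now let $u>0$, and let $F(t)=P(t)/4-h\kappa(t)/t$ be the value of the objective at $z=0$. We claim that $J_s(\lambda)<F(t)$ whenever $z\ne0$. This is clear if $|z|\le u$. If $|z|>u$, then $\kappa(t)\le t^2P(t)/2$ gives
\[
\kappa(t)\Big(\frac1u-\frac1{|z|}\Big)
\le\frac{h^2P(t)}2\,u\Big(1-\frac u{|z|}\Big)
\le\frac{P(t)\,|z|}{32}
<\frac{P(t)\,\kappa_1(z)}{|z|},
\]
which is the claim. Next, $\kappa'(t)=t\,v(t)$ gives
\[
F'(t)=v(t)\big(\tfrac14-h+h\,\phi(t)\big)=h\,v(t)\big(\phi(t)-\phi(\tfrac14)\big).
\]
So on $(0,h]$ the function $F$ has its unique maximum at $t=\frac14$, and this maximum exceeds $F(0^+)=P(0)/4$. The unique maximizer of $J_s$ is therefore $(u,z)=(\theta,0)$, that is, $\lambda^*=\theta\w$.

Its entries are positive and $p=\w$, so $\erew(\lambda^*)=0$. By \eqref{eq:match}, $\elog(\lambda^*)=0$ for any basis of features, and $\tilde\pi_{\lambda^*}=\pi^*_\w$. Yet \eqref{eq:exact} gives
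\[
\Gap(s)=\Big(\frac1\theta-1\Big)\,\kappa(\tfrac14)>0.
\]
This completes the proof. \qed

\end{document}
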